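# Saddle values of marginally semicontinuous quasi-concave-convex functions: the exact conditions on the domains

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J35, 46A55, 52A35, 54C60.

Throughout, $X$ and $Y$ denote nonempty convex sets in real Hausdorff topological vector spaces, with their relative topologies. Local convexity is assumed only where stated. A function $f:X\times Y\to\overline{\mathbb R}$ is *quasi-concave-convex* when all the sets $\{x:f(x,y)\ge r\}$ and $\{y:f(x,y)\le r\}$ are convex, and *u.s.c./l.s.c.* when they are all closed. By Sion's theorem [7], if $f$ has both properties and $X$ or $Y$ is compact, then $f$ has a *saddle value*:
$$\inf_Y\sup_X f=\sup_X\inf_Y f .$$

Bassanezi and Greco [1] considered a weaker continuity requirement. They call $f$ *marginally u.s.c./l.s.c.* if, for all open sets $U\subset X$ and $V\subset Y$, the function $\inf_{y\in V}f(\cdot,y)$ is upper semicontinuous and the function $\sup_{x\in U}f(x,\cdot)$ is lower semicontinuous. Building on [2], they proved that a quasi-concave-convex function of this kind has a saddle value when both spaces are locally convex and one of the two sets is at once finite-dimensional and compact. Greco and Moschen [5] later gave a minimax inequality for marginally semicontinuous functions, and Greco and Horvath [3, 4] developed geometric and topological approaches to minimax equalities.

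This note determines all the pairs $(X,Y)$ for which the conclusion of [1] holds. It also proves a theorem, with no restriction on the dimension of either set, that contains both Sion's theorem and that of [1].

Following Žitković [8], call a convex set *convexly compact* if every family of its closed convex subsets with the finite intersection property has a common point. Call it *countably convexly compact* if every decreasing sequence of nonempty closed convex subsets has a common point; this is the condition in Šmulian's criterion for weak compactness. Bounded closed convex sets in reflexive Banach spaces are convexly compact. So are closed convex sets of nonnegative random variables that are bounded in probability [8, Theorem 3.1]. The set of countably supported points of $[0,1]^{\omega_1}$ has the second property but not the first.

There are two obstructions to a saddle value, both forms of the classical game of naming the larger integer. Let $X=C_0\supset C_1\supset\cdots$ and $Y=C'_0\supset C'_1\supset\cdots$ be sequences of nonempty convex sets, each with empty intersection. Put $a(x)=\max\{k:x\in C_k\}$ and $b(y)=\max\{k:y\in C'_k\}$. Let $h(x,y)=1$ if $a(x)\ge b(y)$, and $h(x,y)=0$ otherwise. Then
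$$\{x:h(x,y)=1\}=C_{b(y)},\qquad \{y:h(x,y)=0\}=C'_{a(x)+1}. \tag{1}$$
Hence $h$ is quasi-concave-convex, $\inf_Y\sup_X h=1$ and $\sup_X\inf_Y h=0$.

**Example 1.** If neither $X$ nor $Y$ is countably convexly compact, the sets $C_k$ and $C_k'$ can be chosen closed. Then $h$ is u.s.c./l.s.c., and therefore marginally u.s.c./l.s.c. $\square$

**Example 2.** If both $X$ and $Y$ are infinite-dimensional, the sets $C_k$ and $C'_k$ can be chosen dense, by adapting Klee's ubiquitous convex sets [6]. Extend a linearly independent sequence $e_1,e_2,\ldots$ in $X$ to a Hamel basis of the ambient space, and let $\xi_j$ be the coordinate functional of $e_j$. For $k\ge1$ put
$$C_k=\{x\in X:\text{ for some } j\ge k,\ \xi_j(x)>0\text{ and }\xi_i(x)=0\text{ for all }i>j\}.$$
These sets are convex and decrease to the empty set. They are dense because, given $x\in X$, for large $j$ we have $(1-t)x+te_j\in C_k$ for all $t\in(0,1]$. Define $C'_k$ in the same way. By (1), $\inf_{y\in V}h(\cdot,y)\equiv0$ and $\sup_{x\in U}h(x,\cdot)\equiv1$ for nonempty open $U,V$. So $h$ is marginally u.s.c./l.s.c. $\square$

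The first theorem says that there is no other obstruction.

**Minimax Theorem A.** *For nonempty convex sets $X,Y$ in real Hausdorff topological vector spaces, the following are equivalent.*

(a) *Every quasi-concave-convex, marginally u.s.c./l.s.c. function $f:X\times Y\to\overline{\mathbb R}$ has a saddle value.*

(b) *At least one of $X,Y$ is finite-dimensional, and at least one of $X,Y$ is countably convexly compact.*

Compared with [1], local convexity is dropped, compactness is weakened, and the two conditions in (b) may be met by different sets. For instance, $Y$ may be any nonempty convex subset of $\mathbb R^n$ when $X$ is one of the sets of random variables mentioned above.

When both sets are infinite-dimensional, Example 2 shows that more must be asked of $f$. The next theorem asks for lower semicontinuity in $y$ only after finitely many affine coordinates of $y$ have been fixed.

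**Minimax Theorem B.** *Let $Y$ be convexly compact, and let $f:X\times Y\to\overline{\mathbb R}$ be quasi-concave-convex and marginally u.s.c./l.s.c. Then $f$ has a saddle value in each of the following cases.*

(a) *$f(x,\cdot)$ is lower semicontinuous for every $x\in X$.*

(b) *$X$ lies in a locally convex space, and each point of $X$ has a neighbourhood $W$ for which there are an integer $n$ and a continuous affine map $\pi:Y\to\mathbb R^n$ such that the restriction of $f(x,\cdot)$ to $\pi^{-1}(t)$ is lower semicontinuous for all $x\in W$ and $t\in\mathbb R^n$.*

Up to exchanging the variables, case (a) contains Sion's theorem. For compact $Y$ in a locally convex space it already follows from [1, Lemma 2], and here it is a step towards (b). Case (b) gives the theorem of [1] when $\pi$ is injective, and Sion's theorem for locally convex spaces when $\pi$ is constant.

To my knowledge, the characterization in Theorem A and case (b) of Theorem B are new. I have not had access to the full texts of [3–5], so special cases of Theorem A with one set compact, or particular infinite-dimensional counterexamples, may appear there.

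Theorem B differs from Theorem A in two respects: the compactness assumption cannot be moved to the other set, and local convexity cannot be omitted from (b).

**Example 3.** Let $X=[1,2]^{\mathbb N}\subset E=\mathbb R^{\mathbb N}$, and choose a Hamel basis of $E$ as in Example 2. Let $Y$ be the linear span of all its coordinate functionals, with the topology of pointwise convergence on $E$. The bilinear function $f(x,y)=y(x)$ is continuous in $y$.

A base of $Y$ is formed by the sets $V=\{y:|y(z_i)-t_i|<\varepsilon,\ i\le m\}$ with $z_1,\dots,z_m\in E$ linearly independent. For such a set, $\inf_{y\in V}f(x,y)$ equals $\sum(\lambda_it_i-\varepsilon|\lambda_i|)$ if $x=\sum\lambda_iz_i$, and equals $-\infty$ off the closed subspace spanned by the $z_i$. This is upper semicontinuous in $x$, and infima preserve upper semicontinuity. Hence $f$ is marginally u.s.c./l.s.c.

Each $y$ vanishes at some $e_j$, so $\inf_Y\sup_Xf\ge0$. But $\sup_X\inf_Yf=-\infty$, although $X$ is compact. $\square$

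**Example 4.** Give $T=\{0,1\}^{\mathbb N}$ the fair coin-tossing measure. Let $X$ be the set of nonnegative locally constant functions on $T$, with the topology of convergence in measure. Let $Y$ be the weak\* compact set of nonnegative Borel measures on $T$ of mass at most $1$, and let $\pi(y)=y(T)$. Define
$$f(x,y)=\frac1{y(T)}\int x\,dy\quad(y\ne0),\qquad f(x,0)=0\quad(x\ne0),\qquad f(0,0)=1 .$$
This function is quasi-concave-convex, and $f(x,\cdot)$ is continuous on each fibre of $\pi$. Moreover, $\inf_Y\sup_Xf=1$ and $\sup_X\inf_Yf=0$.

It remains to check that $f$ is marginally u.s.c./l.s.c. If $U\subset X$ is open and nonempty and $y\neq0$, then $\sup_{x\in U}f(x,y)=+\infty$: add to an element of $U$ large multiples of the characteristic function of a small clopen set meeting the support of $y$. So $\sup_{x\in U}f(x,\cdot)$ is lower semicontinuous.

Now let $V\subset Y$ be open. If $0\in V$, then $\inf_{y\in V}f(\cdot,y)\equiv0$. Otherwise, fix $x\in X$, $y\in V$ and $\varepsilon>0$. Partition $T$ into finitely many nonempty clopen sets $A_i$ on which $x$ is constant, so finely that $y'=\sum y(A_i)\delta_{t_i}\in V$ for every choice of $t_i\in A_i$. If $x'$ is close enough to $x$ in measure, we can choose $t_i\in A_i$ with $x'(t_i)<x(t_i)+\varepsilon$. Then $f(x',y')<f(x,y)+\varepsilon$. Thus $\inf_{y\in V}f(\cdot,y)$ is upper semicontinuous. $\square$

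As in [1], the minimax theorems will be deduced from an intersection theorem for multifunctions. Call $\Omega:X\twoheadrightarrow Y$ *admissible* if:

- its values are nonempty and convex;
- $\Omega x\subset\Omega x_1\cup\Omega x_2$ whenever $x\in[x_1,x_2]$;
- $\{x:\Omega x\cap V\ne\emptyset\}$ is open for every open $V\subset Y$.

In the language of [1, 2], these are the lower semicontinuous concave-convex multifunctions with nonempty values. For an admissible $\Omega$,
$$\{x\in X:\Omega x\subset C\}\ \text{ is closed and convex whenever $C$ is closed.} \tag{2}$$
Restrictions of $\Omega$ to nonempty convex subsets of $X$ are admissible. If an open convex set $G\subset Y$ meets every value of $\Omega$, then $\Omega\cap G:x\mapsto\Omega x\cap G$ is admissible. Admissibility is unaffected if the target is replaced by another convex subset of the ambient space containing all the values.

A bar denotes closure relative to $Y$. For $C\subset\mathbb R^n$, we write $\operatorname{cl}C$, $\operatorname{aff}C$ and $\operatorname{ri}C$ for its closure in $\mathbb R^n$, its affine hull, and its interior relative to that hull. We put $\dim\emptyset=-1$, and use the identity $\operatorname{ri}\operatorname{cl}C=\operatorname{ri}C$ for convex $C$. For nonempty open $U\subset X$, set
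$$K(U)=\bigcap_{x\in U}\overline{\Omega x}.$$
This is a convex subset of $Y$, and it grows as $U$ shrinks.

Five lemmas are needed. The first three produce a point of $K(X)$, and the last two serve to remove the closures. Lemma 1 is the usual connectedness argument of minimax theory.

**Lemma 1.** *Let $\Omega:X\twoheadrightarrow\mathbb R^n$ be admissible, and let $A,B$ be closed sets with $\Omega x_1\subset A$ and $\Omega x_2\subset B$. If each value of $\Omega$ on $[x_1,x_2]$ is contained in $A$ or in $B$, then one of these values is contained in $A\cap B$.*

*Proof.* By (2), the points of $[x_1,x_2]$ with $\Omega x\subset A$ and those with $\Omega x\subset B$ form two closed sets. They are nonempty and cover the segment, so they meet. $\square$

The next lemma is a special case of [1, Lemma 2], which comes from [2, Theorem 2.5]. A proof is included for completeness.

**Lemma 2.** *If $\Omega:X\twoheadrightarrow\mathbb R^n$ is admissible and has bounded values, then $\bigcap_{x\in X}\operatorname{cl}\Omega x\ne\emptyset$.*

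*Proof.* Any two sets $\operatorname{cl}\Omega x_1$ and $\operatorname{cl}\Omega x_2$ meet. Otherwise each value on $[x_1,x_2]$, being connected, would lie in one of them, and Lemma 1 would give an empty value. Consequently, an open convex set $G$ containing the closure of one value meets every value, and $\Omega\cap G$ is admissible.

Given $x_1,\dots,x_k\in X$ and $\varepsilon>0$, let $G_i$ be the open $\varepsilon$-neighbourhood of $\Omega x_i$. Applying the last observation successively to $\Omega$, $\Omega\cap G_1$, $\Omega\cap G_1\cap G_2,\ldots$, we obtain $G_1\cap\dots\cap G_k\neq\emptyset$. Letting $\varepsilon\to0$ shows that the compact sets $\operatorname{cl}\Omega x$ have the finite intersection property. $\square$

If $Y$ is not compact, a common point of the closures has to be found inside $Y$. This is done by passing to the values of least dimension.

**Lemma 3.** *Let $Y\subset\mathbb R^n$, and let $\Omega:X\twoheadrightarrow Y$ be admissible. If $X$ or $Y$ is countably convexly compact, then $K(X)\ne\emptyset$.*

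*Proof.* Suppose first that $Y$ is countably convexly compact. The sets $\{y\in Y:\ell(y)\ge k\}$ show that every linear functional $\ell$ is bounded above on $Y$. Intersecting $Y$ with shrinking closed balls about a point of $\operatorname{cl}Y$ shows that $Y$ is closed. So $Y$ is compact and Lemma 2 applies.

Suppose now that $X$ is countably convexly compact. Choose $x_0$ minimizing $\dim\Omega x_0$, and put
$$A=\operatorname{aff}\Omega x_0,\qquad X_0=\{x\in X:\Omega x\subset A\}.$$
By (2), $X_0$ is a nonempty closed convex subset of $X$. By minimality, $\operatorname{aff}\Omega x=A$ for all $x\in X_0$. We claim that
$$\text{for every }x\in X\text{ there is }x^*\in X_0\text{ with }\Omega x^*\subset\operatorname{cl}\Omega x. \tag{3}$$
Let $z\in[x_0,x]$, so that $\Omega z\subset A\cup\Omega x$. If $\Omega z$ has a point $q\notin A$, then $(p,q]\subset\Omega z\setminus A$ for each $p\in\Omega z\cap A$. In that case $\Omega z\setminus A$ is dense in $\Omega z$, and so $\Omega z\subset\operatorname{cl}\Omega x$. Hence each value on $[x_0,x]$ lies in $A$ or in $\operatorname{cl}\Omega x$, and Lemma 1 gives (3).

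Let $G=\operatorname{ri}(Y\cap A)$. This set is open in $A$ and contains the nonempty set $\operatorname{ri}\Omega x$ for every $x\in X_0$. For $k\ge1$, let $G_k$ consist of the points $y\in A$ with $|y|<k$ such that the closed ball of $A$ with centre $y$ and radius $1/k$ lies in $G$. The sets $G_k$ are bounded, convex and open in $A$. They increase to $G$, and $\operatorname{cl}G_k\subset G\subset Y$.

By (2), the sets
$$X_k=\{x\in X:\Omega x\subset A\setminus G_k\}\qquad(k\ge1)$$
are closed and convex. They decrease, and their intersection is empty because every value on $X_0$ meets $G$. Hence $X_k=\emptyset$ for some $k$. This means that $\Omega\cap G_k$ has nonempty values on $X_0$, so it is admissible there. Lemma 2 gives a point
$$p\in\bigcap_{x\in X_0}\operatorname{cl}(\Omega x\cap G_k)\subset\operatorname{cl}G_k\subset Y .$$
By (3), $p\in Y\cap\operatorname{cl}\Omega x=\overline{\Omega x}$ for every $x\in X$. $\square$

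In the next lemma, Helly's theorem takes the place of local convexity.

**Lemma 4.** *Let $Y\subset\mathbb R^n$, and let $\Omega:X\twoheadrightarrow Y$ be admissible. Every $x_0\in X$ has an open neighbourhood $U$ with $\dim K(U)\ge\dim\Omega x_0$.*

*Proof.* For an open neighbourhood $U$ of $x_0$, put $L(U)=\bigcap_{x\in U}\operatorname{cl}\Omega x$. These convex sets form an upward directed family, so their union $L$ is a convex subset of $\operatorname{cl}\Omega x_0$. We show that $\operatorname{cl}L=\operatorname{cl}\Omega x_0$.

Let $B$ be an open ball centred at a point of $\Omega x_0$. The set $W=\{x:\Omega x\cap B\ne\emptyset\}$ is a neighbourhood of $x_0$. Choose a balanced open neighbourhood $N$ of the origin such that
$$X\cap(x_0+\underbrace{N+\dots+N}_{n+1})\subset W,$$
and let $U=X\cap(x_0+N)$. The convex hull $P$ of any $n+1$ points of $U$ lies in $W$, so Lemma 2 applies to $\Omega\cap B$ on $P$. Thus any $n+1$ of the compact convex sets $\operatorname{cl}(\Omega x\cap B)$, $x\in U$, have a common point. By Helly's theorem they all do. Hence $L$ meets $\operatorname{cl}B$, and $\operatorname{cl}L=\operatorname{cl}\Omega x_0$ follows.

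Therefore $\operatorname{ri}\Omega x_0=\operatorname{ri}L\subset L$. Take a finite set $F\subset\operatorname{ri}\Omega x_0$ with $\operatorname{aff}F=\operatorname{aff}\Omega x_0$. By directedness, there is a $U$ with $F\subset Y\cap L(U)=K(U)$. $\square$

The proof in [1] shows, by induction on hyperplane sections, that every point of $K(X)$ solves the intersection problem considered there. The following lemma reaches this conclusion by a maximality argument, which does not require $Y$ to be finite-dimensional.

**Lemma 5.** *Let $\Omega,\Delta:X\twoheadrightarrow Y$, where $\Omega$ is admissible, $\Omega x\subset\Delta x$ for all $x$, and $D(U)=\bigcap_{x\in U}\Delta x$ is closed for every nonempty open $U\subset X$. Let $\pi:Y\to\mathbb R^n$ be a continuous affine map such that:*

(α) *$\Delta x\cap\pi^{-1}(t)$ is closed for all $x\in X$ and $t\in\mathbb R^n$;*

(β) *every $x_0\in X$ has an open neighbourhood $U$ with $\dim\pi(K(U))\ge\dim\pi(\Omega x_0)$.*

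*Then $K(U)\subset D(U)$ for every nonempty open $U\subset X$.*

*Proof.* Suppose not. Among the nonempty open sets $U$ with $K(U)\not\subset D(U)$, choose one for which $\dim\pi(K(U))$ is largest. Take $p_0\in K(U)\setminus D(U)$, and $q\in K(U)$ with $\pi(q)\in\operatorname{ri}\pi(K(U))$. Since $D(U)$ is closed, for small $\theta>0$ the point $p=(1-\theta)p_0+\theta q$ satisfies
$$p\in K(U)\setminus D(U),\qquad t:=\pi(p)\in\operatorname{ri}\pi(K(U)).$$

Pick $x_0\in U$ with $p\notin\Delta x_0$. Let $U'$ be a neighbourhood of $x_0$ as in (β). Shrinking it preserves the inequality, so we may assume $U'\subset U$. Then $p\in K(U')\setminus D(U')$, and maximality gives
$$\dim\pi(K(U))\ge\dim\pi(K(U'))\ge\dim\pi(\Omega x_0).$$
On the other hand, $K(U)\subset\overline{\Omega x_0}$ implies $\pi(K(U))\subset\operatorname{cl}\pi(\Omega x_0)$. These last two convex sets therefore have the same affine hull $A$, and
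$$t\in\operatorname{ri}\operatorname{cl}\pi(\Omega x_0)=\operatorname{ri}\pi(\Omega x_0). \tag{4}$$

We now approximate $p$ by points of $\Omega x_0\cap\pi^{-1}(t)$. By (4), there are a polytope $S\subset\Omega x_0$ and a $\delta>0$ such that $\pi(S)$ contains the closed ball of $A$ with centre $t$ and radius $\delta$. Let $(y_\nu)$ be a net in $\Omega x_0$ converging to $p$, and put
$$v_\nu=\pi(y_\nu)-t,\qquad\lambda_\nu=\frac{|v_\nu|}{\delta+|v_\nu|}.$$
Choose $s_\nu\in S$ with $\pi(s_\nu)=t-\delta v_\nu/|v_\nu|$; if $v_\nu=0$, take any $s_\nu\in S$. Then
$$z_\nu=(1-\lambda_\nu)y_\nu+\lambda_\nu s_\nu\in\Omega x_0\cap\pi^{-1}(t).$$
Since $\lambda_\nu\to0$ and $S$ is bounded, $z_\nu\to p$. By (α), $p\in\Delta x_0$, a contradiction. $\square$

**Intersection Theorem.** *Let $\Omega,\Delta:X\twoheadrightarrow Y$, where $\Omega$ is admissible, $\Omega x\subset\Delta x$ for all $x$, and $\bigcap_{x\in U}\Delta x$ is closed for every nonempty open $U\subset X$. Then*
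$$\emptyset\ne\bigcap_{x\in X}\overline{\Omega x}\subset\bigcap_{x\in X}\Delta x$$
*in each of the following cases.*

(i) *$Y$ is finite-dimensional, and $X$ or $Y$ is countably convexly compact.*

(ii) *$Y$ is convexly compact, and $\Delta$ has closed values.*

(iii) *$Y$ is convexly compact, $X$ lies in a locally convex space, and each point of $X$ has a neighbourhood $W$ for which there is a continuous affine map $\pi$ from $Y$ to some $\mathbb R^n$ with $\Delta x\cap\pi^{-1}(t)$ closed for all $x\in W$ and $t\in\mathbb R^n$.*

*Proof.* (i) The ambient space is Hausdorff, so we may identify $Y$, affinely and topologically, with a subset of $\mathbb R^n$. Lemma 3 gives $K(X)\ne\emptyset$. Apply Lemma 5 with $\pi$ the inclusion map. Condition (α) holds because each fibre has at most one point, and (β) is Lemma 4.

(ii) The inclusion is clear. By convex compactness, it suffices to show that $\bigcap_{x\in P}\overline{\Omega x}\neq\emptyset$ for every nonempty polytope $P\subset X$. Suppose this fails for $P$, and define $\Gamma:Y\twoheadrightarrow P$ by
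$$\Gamma y=\{x\in P:y\notin\overline{\Omega x}\}.$$
Its values are nonempty by assumption. They are convex because $\overline{\Omega x}\subset\overline{\Omega x_1}\cup\overline{\Omega x_2}$ for $x\in[x_1,x_2]$. For each $x\in P$, the set $\{y:x\notin\Gamma y\}=\overline{\Omega x}$ is convex and closed, which gives the other two conditions for $\Gamma$ to be admissible. Moreover, for nonempty open $V\subset Y$, the set
$$\bigcap_{y\in V}\Gamma y=\{x\in P:\Omega x\cap V=\emptyset\}$$
is closed. Since $P$ is finite-dimensional and compact, case (i) applies with $\Gamma$ in the role of both multifunctions. It yields an $x\in\bigcap_{y\in Y}\Gamma y$. Then $\Omega x=\emptyset$, a contradiction.

(iii) Case (ii), with $\Delta x$ replaced by $\overline{\Omega x}$, gives $K(X)\ne\emptyset$. Let $W$ and $\pi$ be as in the hypothesis; we may take $W$ open and convex. We verify (β) for the restriction of $\Omega$ to $W$.

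Let $x_0\in W$ and $d=\dim\pi(\Omega x_0)$. Choose open balls $B_0,\dots,B_d$ centred at affinely independent points of $\pi(\Omega x_0)$, so small that any points $t_i\in\operatorname{cl}B_i$ $(0\le i\le d)$ are affinely independent. The sets $V_i=\pi^{-1}(B_i)$ are open and convex in $Y$, and they meet $\Omega x_0$. By local convexity, $x_0$ has an open convex neighbourhood $U\subset W$ on which every $\Omega\cap V_i$ has nonempty values and is therefore admissible. By (ii), there are points
$$q_i\in\bigcap_{x\in U}\overline{\Omega x\cap V_i}\subset K(U).$$
Since $\pi(q_i)\in\operatorname{cl}B_i$, we get $\dim\pi(K(U))\ge d$, which is (β).

Lemma 5, applied on $W$, now gives $K(X)\subset K(W)\subset\bigcap_{x\in W}\Delta x$. The sets $W$ cover $X$, so $K(X)\subset\bigcap_{x\in X}\Delta x$. $\square$

*Proof of Minimax Theorems A and B.* If (b) of Theorem A fails, Example 1 or Example 2 shows that (a) fails, even for a function with values in $\{0,1\}$.

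For the remaining assertions, let $f$ be quasi-concave-convex and marginally u.s.c./l.s.c. The function $(y,x)\mapsto-f(x,y)$ has the same two properties on $Y\times X$, and it has a saddle value exactly when $f$ does. So under (b) of Theorem A we may assume that the finite-dimensional set is $Y$.

Only $\inf_Y\sup_Xf\le\sup_X\inf_Yf$ needs proof, and we may suppose that the right side is less than $+\infty$. Fix a real $r>\sup_X\inf_Yf$ and, as in [1], put
$$\Omega x=\{y:f(x,y)<r\},\qquad\Delta x=\{y:f(x,y)\le r\}.$$
The choice of $r$ makes each $\Omega x$ nonempty, and quasi-convexity makes it convex. Quasi-concavity gives $\Omega x\subset\Omega x_1\cup\Omega x_2$ for $x\in[x_1,x_2]$. For open $V\subset Y$ and $U\subset X$, marginal semicontinuity shows that
$$\{x:\Omega x\cap V\ne\emptyset\}=\Big\{x:\inf_{y\in V}f(x,y)<r\Big\}$$
is open and that
$$\bigcap_{x\in U}\Delta x=\Big\{y:\sup_{x\in U}f(x,y)\le r\Big\}$$
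is closed.

The Intersection Theorem therefore applies: case (i) for Theorem A, and cases (ii) and (iii) for parts (a) and (b) of Theorem B. It gives a $y\in Y$ with $\sup_{x\in X}f(x,y)\le r$. Letting $r$ decrease to $\sup_X\inf_Yf$ yields the required inequality. $\square$
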